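# UNBIASED GRADIENT SIMULATION ON CONSTRAINED DOMAINS: THE SHARP NUMBER OF EVALUATIONS PER SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many function evaluations must share a random seed to simulate a gradient without bias, when the sample paths have Lipschitz gradients and can be evaluated only on a compact set in $\mathbb{R}^d$, $d\ge 2$. If the set is the closure of its interior, four evaluations always suffice, and on some such sets three do not. Over all sets whose function values determine the gradient, the worst-case number is exactly $3\cdot 2^{d-1}$. For $d\ge3$, some sets defined by polynomial constraints require $3\cdot 2^{d-2}$. The lower bounds cover adaptive and nonlinear estimators that use seeds one after another, and that either use boundedly many seeds or have uniformly bounded variance and finite expected cost.

## 1 INTRODUCTION

Many simulators return function values but no derivatives. Finite differences then supply the gradients needed for optimization and sensitivity analysis, at the price of a bias. Chen (2020) removed this bias with Multi-Level Monte Carlo (MLMC). If the sample paths have Lipschitz gradients, four evaluations with a common seed give an unbiased gradient at any interior point of the domain $\mathbb{D}$, in every dimension.

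Constraints, however, often place the point of interest on the boundary, and the simulator may not run at infeasible inputs. Under equality constraints there may be no interior at all. Function values on $\mathbb{D}$ can still determine the gradient in these cases. We ask whether four evaluations, or any number independent of the dimension, still remove the bias.

The answer is no. Consider the three arcs

$$(s,\,s^{12},\,0),\qquad (s,\,-s^{12},\,0),\qquad (s,\,0,\,s^{21}),\qquad 0\le s\le 1/4. \tag{1}$$

On their union, three evaluations approximate each partial derivative at the origin as accurately as we like. We will show that an unbiased estimator needs six.

We prove three results. Each lower bound applies to the estimators specified in Assumption 2, which may be adaptive and nonlinear and may use many seeds.

- If $\mathbb{D}$ is the closure of its interior, four evaluations suffice at every point, with a variance bound that does not depend on the shape of $\mathbb{D}$. Four is optimal for this class. For $d\ge3$ it is necessary on a set homeomorphic to a ball.
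- If the values on a compact set $\mathbb{D}$ determine the gradient at a point, then $3\cdot2^{d-1}$ evaluations suffice there. For every $d\ge2$, we construct a set on which this many are necessary.
- For $d\ge3$, a finite union of polynomial arcs can require $3\cdot2^{d-2}$ evaluations.

The lower bounds are the main contribution. They persist when the sample paths have any prescribed finite number of bounded derivatives.

Section 2 discusses earlier work. Section 3 gives the model and the two sharp results, and Section 4 treats polynomial constraints. The theorems are proved in the appendix.

## 2 LITERATURE REVIEW

Debiasing by sampling a term of a telescoping series is developed in McLeish (2011) and Rhee and Glynn (2015). Chen (2020) applies it to the quotients $\Delta_n=(f(x+c\delta^nu)-f(x))/(c\delta^n)$, with $u$ uniform on the unit sphere, and outputs

$$d\left(\Delta_1+\frac{\Delta_{N+1}-\Delta_N}{p_N}\right)u,\qquad P(N=n)=p_n. \tag{2}$$

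Ma and Huang (2025) optimize the steps and probabilities and propose variants that sample parts of (2). They also ask how few evaluations an unbiased gradient estimator can use. Both papers assume that a whole neighborhood of $x$ can be queried.

Lam and Zhang (2021) study gradient estimation when queries must stay in a simplex. Lam et al. (2020) give minimax error bounds for finite differences. Duchi et al. (2015) and Xia and Yuan (2026) give lower bounds for zeroth-order optimization. These works concern accuracy for a given budget. We know of no earlier lower bound for unbiasedness that arises from the geometry of the domain.

The number $3\cdot2^{d-1}$ comes from Whitney's extension problem. Shvartsman (1987) and Brudnyi and Shvartsman (2001) showed that extendability to a function with Lipschitz gradient can be tested on subsets of this size, and that this size is sharp. Fefferman (2005) proved finiteness principles for higher smoothness. Our general upper bound follows from the Brudnyi–Shvartsman theorem by standard duality. Our exponential examples use nested, nearly degenerate configurations, an idea from the sharpness examples in that literature; see also Klartag and Zobin (2007).

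Sharpness for extension does not by itself exclude an unbiased estimator. We must also build a single bounded noise distribution that hides infinitely many perturbations from adaptive queries. The last step is an information inequality in the tradition of Wolfowitz (1947) and Liu and Brown (1993).

## 3 FORMULATION

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $e_1,\dots,e_d$ be the standard basis. Write $C^{1,1}$ for the space of continuously differentiable functions on $\mathbb{R}^d$ with

$$\|g\|_{1,1}=\sup|g|+\sup\|\nabla g\|+\mathrm{Lip}(\nabla g)<\infty .$$

A *simulator* is a jointly measurable random function $F(x,\xi)$, with seed $\xi$ and mean $f(x)=\mathbb{E}F(x,\xi)$. We place the point of interest at the origin.

**Assumption 1** The set $\mathbb{D}$ is compact and contains $0$. There is a constant $L$ with $\|F(\cdot,\xi)\|_{1,1}\le L$ for every $\xi$.

It follows that $\nabla f(0)=\mathbb{E}\nabla F(0,\xi)$. Boundedness far from $\mathbb{D}$ is no restriction, since we can multiply $F$ by a cutoff.

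An *estimator with $k$ evaluations per seed* draws independent seeds one after another and does not return to an earlier one. For each seed, it evaluates $F(\cdot,\xi)$ at up to $k$ points of $\mathbb{D}$. Each point may depend on internal randomness and on all earlier answers, including those from the current seed. After a stopping time of $\tau$ seeds it outputs $G\in\mathbb{R}^d$. All its rules are Borel. Thus $k$ is a cap on the number of evaluations sharing a seed, rather than an average.

For an integer $r\ge2$, let $\|g\|_r$ be the largest supremum norm of a partial derivative of $g$ of order $0,\dots,r$. Let $\mathcal{F}_r$ be the class of simulators whose sample paths are $C^r$ with $\|F(\cdot,\xi)\|_r\le1$. They satisfy Assumption 1 with $L$ depending only on $d$. Our lower bounds require unbiasedness only on this class.

**Assumption 2** For every simulator in $\mathcal{F}_r$, $G$ is integrable and $\mathbb{E}G=\nabla f(0)$. In addition, at least one of the following holds:

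(a) $\tau$ is bounded by a constant.

(b) $\mathbb{E}\tau<\infty$ for every simulator in $\mathcal{F}_r$, and $\sup_{\mathcal{F}_r}\mathbb{E}\|G\|^2<\infty$.

Case (a) allows infinite variance. By Fubini's theorem, it includes every method that uses $k$ exact function values, is unbiased on $\{\|f\|_r\le1\}$, and has $\mathbb{E}\|G\|$ bounded on that set.

Our upper bounds use one seed and are linear. A *$k$-point stencil* is a functional $\lambda(g)=\sum_{l=1}^kc_lg(x_l)$ with all $x_l\in\mathbb{D}$. We write $\partial_i$ for the functional $g\mapsto\partial_ig(0)$, and $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_{1,1}$.

**Lemma 1** Suppose that $\partial_i=\sum_n\lambda_{i,n}$ for each $i$, where the $\lambda_{i,n}$ are $k$-point stencils and $A=\sum_{i,n}\|\lambda_{i,n}\|_*<\infty$. Under Assumption 1, Algorithm 1 is unbiased and $\|G\|\le AL$.

> **Algorithm 1** Sampling a series of stencils
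>
> 1. Draw $(I,N)$ with probabilities $p_{i,n}=\|\lambda_{i,n}\|_*/A$, and draw an independent seed $\xi$.
> 2. Output $G=\lambda_{I,N}(F(\cdot,\xi))\,e_I/p_{I,N}$.

The bound follows from the choice of $p_{i,n}$. Summing over $(i,n)$ gives $\mathbb{E}[G\mid\xi]=\nabla F(0,\xi)$, which proves the lemma.

### 3.1 Domains with Dense Interior

Suppose that $0$ is a limit of interior points of $\mathbb{D}$. Given $c>0$, choose closed balls $\bar B(z_n,h_n)\subset\mathbb{D}$ with $h_n>0$ and $\|z_n\|+h_n\le c2^{-n}$. We modify (2) by letting the base point move with the level.

> **Algorithm 2** Four evaluations with a moving base point
>
> 1. Independently draw a seed $\xi$, a uniform unit vector $u$, and $N\ge1$ with $P(N=n)=2^{-n}$.
> 2. Define $\Delta_0=0$ and $\Delta_n=(F(z_n+h_nu,\xi)-F(z_n,\xi))/h_n$ for $n\ge1$.
> 3. Output $G=d\,2^N(\Delta_N-\Delta_{N-1})u$.

Consecutive quotients no longer share a point. The following sets show that the fourth evaluation can be unavoidable. For $d=2$, let

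$$\mathbb{D}=\{0\}\cup\bigcup_{n\ge1}\bar B(4^{-n}e_1,16^{-n}). \tag{3}$$

For $d\ge3$, take the thin solid spiral

$$\mathbb{D}=\{0\}\cup\left\{(\rho\cos\omega,\rho\sin\omega,y):\ \omega\ge2,\ \ \omega\le\rho^{-1}\le\omega+1,\ \ y\in\mathbb{R}^{d-2},\ \ \|y\|\le\rho^3\right\}. \tag{4}$$

Both sets are the closures of their interiors. The coordinates $(\omega,\rho^{-1}-\omega,y/\rho^3)$ identify (4) with a cone over a $(d-1)$-dimensional ball, so it is homeomorphic to a closed ball.

**Theorem 1** (i) Under Assumption 1, if $0$ is a limit of interior points of $\mathbb{D}$, then Algorithm 2 is unbiased and

$$\mathbb{E}\|G\|^2\le4d\,\mathbb{E}\|\nabla F(0,\xi)\|^2+6c^2d^2L^2. \tag{5}$$

(ii) On the sets (3) and (4), for every $r\ge2$, an estimator satisfying Assumption 2 must have $k\ge4$.

The reason for (ii) is that three points can test Taylor's inequality on $\mathbb{D}$, but cannot test whether the gradient is Lipschitz. On these sets the first property is much weaker than the second.

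**Remark 1** The factor $d$ in (5) is also present at interior points. For a linear function with gradient $v$, the estimator (2) equals $d\langle v,u\rangle u$ and has variance $(d-1)\|v\|^2$, in agreement with Ma and Huang (2025). The constant $M$ in Theorem 2 of Chen (2020) must therefore grow with $d$. We do not use that variance bound.

### 3.2 General Domains

We say that $\mathbb{D}$ *determines the gradient* if every $g\in C^{1,1}$ that vanishes on $\mathbb{D}$ has $\nabla g(0)=0$. Without this property, two functions with different gradients give the same answers to all queries.

We use the following result. This quantitative form is also stated in Section 1 of Shvartsman (2006).

**Theorem 2** (Brudnyi and Shvartsman 2001) There is a constant $\gamma_d$ with the following property. Let $S\subset\mathbb{R}^d$ be closed and let $g:S\to\mathbb{R}$. Suppose that the restriction of $g$ to each subset of at most $3\cdot2^{d-1}$ points has an extension with $\|\cdot\|_{1,1}\le1$. Then $g$ has an extension with $\|\cdot\|_{1,1}\le\gamma_d$.

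**Theorem 3** (i) Under Assumption 1, if $\mathbb{D}$ determines the gradient, then there is an unbiased estimator that uses one seed and at most $3\cdot2^{d-1}$ evaluations. It satisfies $\|G\|\le AL$, where $A$ depends only on $\mathbb{D}$.

(ii) For all $d,r\ge2$, there is a countable compact set $\mathbb{D}\subset\mathbb{R}^d$ that determines the gradient and on which every estimator satisfying Assumption 2 has $k\ge3\cdot2^{d-1}$.

**Remark 2** These lower bounds concern exact unbiasedness. On the sets in Theorems 1(ii) and 3(ii), half as many evaluations give uniformly bounded estimators with arbitrarily small bias. Hence the bounds cannot be deduced from a limit on the accuracy of difference formulas.

**Remark 3** The second-moment condition in Assumption 2(b) cannot be dropped. With one evaluation per seed, we can estimate $\lambda_{i,n}(f)$ without bias and with mean absolute error at most $2^{-n}$ by averaging enough seeds. Sampling $(i,n)$ with sufficiently fast decaying probabilities then gives an integrable unbiased estimator with $\mathbb{E}\tau<\infty$.

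## 4 APPLICATION TO STOCHASTIC PROGRAMS WITH POLYNOMIAL CONSTRAINTS

Consider a stochastic program whose simulator runs only on the feasible set $\mathbb{D}$. Suppose that $\mathbb{D}$ is *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. The cost of an unbiased first-order oracle then depends strongly on whether there are interior points nearby.

### 4.1 Points Accessible from the Interior

**Proposition 1** Suppose that Assumption 1 holds and that a path $\gamma:[0,1]\to\mathbb{D}$ of finite length has $\gamma(1)=0$ and $\gamma([0,1))$ in the interior of $\mathbb{D}$. Then there is a bounded unbiased estimator with one seed and three evaluations.

*Proof.* Let $z_n=\gamma(1-2^{-n})$, and let $\ell_n$ be the length of the piece from $z_n$ to $z_{n+1}$. Choose $h_n\in(0,2^{-n}]$ so that the closed $h_n$-neighborhood of this piece lies in $\mathbb{D}$. Fix $i$ and put $\Delta_{z,h}(g)=(g(z+he_i)-g(z))/h$. Then $\Delta_{z_n,h_n}\to\partial_i$ in $\|\cdot\|_*$.

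Cut the $n$th piece into $\lceil\ell_n/h_n\rceil$ parts of length at most $h=h_n$. For a part with endpoints $z,z'$, set $m=(z+z'+he_i)/2\in\mathbb{D}$. Then

$$(\Delta_{z',h}-\Delta_{z,h})(g)=\frac{g(z'+he_i)+g(z)-2g(m)}h-\frac{g(z+he_i)+g(z')-2g(m)}h .$$

Each fraction is a three-point stencil of norm at most $h$. The change of step $\Delta_{z_{n+1},h_{n+1}}-\Delta_{z_{n+1},h_n}$ is a three-point stencil of norm at most $h_n+h_{n+1}$. Thus $\partial_i-\Delta_{z_1,h_1}$ is a series of three-point stencils with total norm at most $\sum_n(2\ell_n+4h_n)<\infty$. Lemma 1 applies. □

The proposition covers every point of a convex body. It also covers every point in the closure of the interior of a compact semialgebraic set. Indeed, the curve selection lemma (Bochnak et al. 1998, Theorem 2.5.5) gives a continuous semialgebraic path to the point through the interior. Its coordinates are piecewise monotone, so its length is finite. In the spiral (4), by contrast, every path from another point to the origin has infinite length.

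### 4.2 Feasible Sets without Interior

**Theorem 4** For all $d\ge3$ and $r\ge2$, there is a set $\mathbb{D}\subset\mathbb{R}^d$, formed by $3\cdot2^{d-3}$ polynomial arcs from the origin, that determines the gradient and on which every estimator satisfying Assumption 2 has $k\ge3\cdot2^{d-2}$.

For $d=3$ and $r=2$, the set is (1). Together with Theorem 3(i), this determines the worst case over semialgebraic sets to within a factor of two.

## 5 CONCLUSION

Four evaluations per seed give an unbiased gradient on every compact domain that is the closure of its interior, and under Assumption 2 four is optimal for that class. If we assume only that the gradient is determined, the optimal worst-case number becomes $3\cdot2^{d-1}$. In both cases, a linear MLMC estimator with one seed attains the optimum. The exact worst-case number for semialgebraic sets remains open.

## A PROOFS

Fix smooth functions $\chi,\zeta:\mathbb{R}\to[0,1]$. The function $\chi$ equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The function $\zeta$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Put $\kappa(x)=\prod_i\chi(x_i)$. All our examples lie in $[-\frac12,\frac12]^d$, where $\kappa=1$. Constants denoted by $C$ may change from line to line. They never depend on $j$, $n$, $s$ or the query points.

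### A.1 An Impossibility Criterion

The first lemma handles adaptive queries. For $l=1,\dots,k$, let $a_l\in\mathbb{R}^J$ and $o_l,b_l\in\mathbb{R}$ be Borel functions of $(z_1,\dots,z_{l-1})$. Given $\eta\in\mathbb{R}^J$ and $\theta\in\mathbb{R}$, define $Z^\theta(\eta)=(z_1,\dots,z_k)$ recursively by

$$z_l=\langle a_l,\eta\rangle+o_l+\theta b_l .$$

**Lemma 2** Suppose that for every $z\in\mathbb{R}^k$, the system $\langle a_l,h\rangle=b_l$, $l\le k$, is solvable. Let $h(z)$ be its solution of least norm, and set $S(\eta)=\eta-\theta h(Z^0(\eta))$. Then $Z^\theta\circ S=Z^0$, and $S$ preserves Lebesgue measure.

*Proof.* If the first $l-1$ coordinates of $Z^\theta(S\eta)$ and $Z^0(\eta)$ agree, both recursions use the same $(a_l,o_l,b_l)$. Since $\langle a_l,S\eta\rangle+\theta b_l=\langle a_l,\eta\rangle$, the next coordinates agree too.

The map $S$ is Borel because the pseudoinverse is. We prove that it preserves measure by induction on $k$, the cases $k=0$ and $J=0$ being trivial. If $a_1=0$, then $b_1=0$ and the first step can be deleted. Otherwise, rotate so that $a_1=\|a_1\|e_1$, and let a prime denote the last $J-1$ coordinates. Every solution has first coordinate $h_1=b_1/\|a_1\|$, which is a constant.

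Fix $\eta_1$, which fixes $z_1$ in the recursion for $Z^0$. The remaining steps form a recursion of the same type in $\eta'$, with data $(a_l',\ o_l+a_{l1}\eta_1,\ b_l-a_{l1}h_1)$ and least-norm solution $h'$. Therefore

$$S(\eta_1,\eta')=(\eta_1-\theta h_1,\ S_{\eta_1}(\eta')),$$

where each $S_{\eta_1}$ preserves measure by induction. Fubini's theorem finishes the proof. □

**Lemma 3** Let $g_1,g_2,\dots$ be $C^r$ functions with $\|g_j\|_r<\infty$. Let $\Psi$ be a countable indexed family of $C^r$ functions with $\sum_{\psi\in\Psi}\|\psi\|_r<\infty$, and let $\Psi_j\subset\Psi$ be subfamilies of a fixed finite size $J$. Suppose that for some $C_0>0$:

- **(M1)** $\nabla g_j(0)=e_d$ for every $j$.
- **(M2)** For each $x\in\mathbb{D}$, $g_j(x)=0$ for all large $j$.
- **(M3)** For each $j$ and each $Q\subset\mathbb{D}$ with $|Q|\le k$, there is $h\in\mathbb{R}^J$ with $\|h\|\le C_0$ and $g_j=\sum_{\psi\in\Psi_j}h_\psi\psi$ on $Q$.

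Then no estimator with $k$ evaluations per seed satisfies Assumption 2.

*Proof.* Suppose that one does. By repeating queries, we may assume that it makes exactly $k$ evaluations per seed.

*Step 1: the simulators.* A seed consists of independent variables $\xi_\psi$, uniform on $[-2,2]$, and $V$, uniform on $[0,1]$. Fix $j$ and put

$$\eta=(\xi_\psi)_{\psi\in\Psi_j},\qquad w(\eta)=(1-\|\eta\|)_+,\qquad c_0=\Big(1+2\sum_\psi\|\psi\|_r\Big)^{-1}.$$

For $0\le\theta\le\min\{1/\|g_j\|_r,\ 1/(2C_0)\}$, the simulator

$$F_{j,\theta}=c_0\Big(\sum_{\psi\in\Psi}\xi_\psi\psi+\theta\,\mathbf{1}\{V<w(\eta)\}\,g_j\Big)$$

belongs to $\mathcal{F}_r$. Its mean has gradient $\beta\theta e_d$ at $0$, where $\beta=c_0\mathbb{E}w(\eta)>0$ does not depend on $j$. The simulator with $\theta=0$ is the same for all $j$. We write $\mathbb{E}_0$ for expectation under it.

*Step 2: one seed.* Condition on the internal randomness, the answers from earlier seeds, and the $\xi_\psi$ with $\psi\notin\Psi_j$. After division by $c_0$, the answers at the queries $x_1,\dots,x_k$ follow the recursion of Lemma 2, with $a_l=(\psi(x_l))_{\psi\in\Psi_j}$ and $b_l=g_j(x_l)$. Their vector $Z$ equals $Z^\theta(\eta)$ if $V<w(\eta)$, and $Z^0(\eta)$ otherwise.

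By (M3), Lemma 2 applies and $\|S\eta-\eta\|\le1/2$. In particular, $w(S\eta)=0$ outside $[-2,2]^J$. For every bounded Borel function $H$, we obtain

$$\begin{aligned}\mathbb{E}_{j,\theta}H(Z)&=4^{-J}\int_{[-2,2]^J}(1-w(\eta))H(Z^0(\eta))\,d\eta+4^{-J}\int_{\mathbb{R}^J}w(\eta)H(Z^\theta(\eta))\,d\eta\\&=4^{-J}\int_{[-2,2]^J}\big(1+w(S\eta)-w(\eta)\big)H(Z^0(\eta))\,d\eta .\end{aligned}$$

Since $w$ is 1-Lipschitz, $|w(S\eta)-w(\eta)|\le C_0\theta$. This difference is zero when $g_j$ vanishes at all $k$ queries, because the least-norm solution is then zero.

Let $I_{ij}$ indicate that $g_j$ is nonzero at some query of the $i$th seed. Average over the remaining $\xi_\psi$, and take the conditional expectation given the answers. This shows that, given the past, the answers of the $i$th seed have likelihood ratio $1+R_i$ relative to $\theta=0$, where

$$|R_i|\le C_0\theta I_{ij}\le\tfrac12,\qquad \mathbb{E}_0[R_i\mid\text{past}]=0 .$$

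*Step 3: the whole run.* Since $\tau$ is almost surely finite under both simulators, the run has likelihood ratio $\Lambda=\prod_{i\le\tau}(1+R_i)$. Let $G_d$ be the last coordinate of $G$. Unbiasedness gives

$$\beta\theta=\mathbb{E}_0[G_d(\Lambda-1)]. \tag{6}$$

Let $T_j=\sum_{i\le\tau}I_{ij}\le\tau$. A run queries finitely many points, so (M2) implies that $T_j\to0$ almost surely under $\theta=0$.

In case (a), say $\tau\le n$. Then $|\Lambda-1|\le((1+C_0\theta)^n-1)\mathbf{1}\{T_j\ge1\}$. Dividing (6) by $\theta$ and letting $\theta\to0$ gives

$$\beta\le nC_0\,\mathbb{E}_0\big[|G_d|\,\mathbf{1}\{T_j\ge1\}\big].$$

By dominated convergence, the right side tends to zero as $j\to\infty$. This is a contradiction.

In case (b), let $B=\sup_{\mathcal{F}_r}\mathbb{E}\|G\|^2$. Since $\mathbb{E}_0\tau<\infty$, optional stopping gives $\mathbb{E}_0\sum_{i\le\tau}R_i=0$. We use $1-u\le-\log u$ for $u>0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, to get

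$$\mathbb{E}_0(\sqrt\Lambda-1)^2=2\,\mathbb{E}_0(1-\sqrt\Lambda)\le-\mathbb{E}_0\log\Lambda\le C_0^2\theta^2\,\mathbb{E}_0T_j .$$

Also $\mathbb{E}_0[G_d^2(\sqrt\Lambda+1)^2]\le2\,\mathbb{E}_0[G_d^2(\Lambda+1)]\le4B$. The Cauchy–Schwarz inequality in (6) yields $\beta^2\le4BC_0^2\,\mathbb{E}_0T_j$. Since $T_j\le\tau$, the right side again tends to zero, a contradiction. □

### A.2 Proof of Theorem 1

*Part (i).* Put $v=\nabla F(0,\xi)$. For $n\ge1$ we have $|\Delta_n-\langle v,u\rangle|\le Lc2^{-n}$. Hence $|\Delta_n-\Delta_{n-1}|\le3Lc2^{-n}$ for $n\ge2$. The telescoping series converges absolutely, so $\mathbb{E}[G\mid\xi,u]=d\langle v,u\rangle u$. Since $\mathbb{E}uu^T=I/d$, the estimator is unbiased. Moreover,

$$\mathbb{E}\|G\|^2=d^2\sum_{n\ge1}2^n\,\mathbb{E}(\Delta_n-\Delta_{n-1})^2\le2d^2\left(\frac{2\,\mathbb{E}\|v\|^2}d+\frac{L^2c^2}2\right)+\frac92c^2d^2L^2,$$

which implies (5).

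*Part (ii).* We will take $g_j(x)=a_j(x)\kappa(x)x_d$, where $a_j$ is smooth, equals $1$ near $0$, and eventually vanishes at each point of $\mathbb{D}\setminus\{0\}$. This gives (M1) and (M2). We will also arrange that $a_j$ and $\nabla a_j$ are bounded on $\mathbb{D}$ uniformly in $j$, and that

$$|g_j(z)-\Pi_x(z)|\le C\|z-x\|^2\quad(x,z\in\mathbb{D}),\qquad\text{where }\ \Pi_x(z)=\big(a_j(x)+\langle\nabla a_j(x),z-x\rangle\big)z_d. \tag{7}$$

These properties imply (M3) for $k=3$, with $\Psi=\Psi_j$ the monomials of degree at most two multiplied by $\kappa$. To see this, label three distinct points so that $z_1,z_2$ is a closest pair. Start with $\Pi_{z_1}$, which matches $g_j$ at $z_1$. By (7), adding a bounded multiple of $\|z-z_1\|^2$ matches $g_j$ at $z_2$ too, and leaves an error of at most $C\|z_3-z_1\|^2$ at $z_3$.

Let $u_l=(z_3-z_l)/\|z_3-z_l\|$. The quadratic $\langle z-z_1,u_1\rangle\langle z-z_2,u_2\rangle$ vanishes at $z_1$ and $z_2$. At $z_3$ it equals $\|z_3-z_1\|\,\|z_3-z_2\|\ge\frac12\|z_3-z_1\|^2$, so a bounded multiple of it removes the last error. The resulting quadratic has bounded coefficients. By Lemma 3, it remains only to construct $a_j$.

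*The set (3).* Let $a_j(x)=\zeta(4^jx_1)$. On each component of $\mathbb{D}$, it is identically $0$ or identically $1$, and its gradient vanishes. So the left side of (7) is zero if $z=0$ or if $x$ and $z$ lie in the same component. Otherwise $z$ lies in some disc, say the $n$th, and $x$ lies outside it. Then $|z_2|\le16^{-n}$ and $\|z-x\|\ge\frac7{16}4^{-n}$, which proves (7).

*The set (4).* Choose a smooth $2\pi$-periodic function $\vartheta$ with $|\vartheta|\le3$ and $\vartheta(u)=u$ on $[-1,2]$. Write $\rho=\rho(x)=\|(x_1,x_2)\|$. For $\rho>0$, define

$$\Omega(x)=\rho^{-1}-\vartheta\big(\rho^{-1}-\arg(x_1,x_2)\big).$$

This function is smooth and single-valued. Near each point of $\mathbb{D}\setminus\{0\}$, it equals the branch $\omega$ of the polar angle used in (4). Hence $\|\nabla\Omega\|=1/\rho$ at those points.

Put $T=4^j$ and $a_j=1-\zeta(\Omega/T)$, with $a_j=1$ where $\rho=0$. Then $a_j=0$ for $\rho\ge1/T$ and $a_j=1$ for $\rho\le1/(4T)$. Between these radii, $\|\nabla\Omega\|\le CT^2$ and $\|\nabla^2\Omega\|\le CT^4$. Thus $\|\nabla^2a_j\|\le CT^3$ on $\mathbb{R}^d$. On $\mathbb{D}$, the identity $\|\nabla\Omega\|=1/\rho$ gives $\|\nabla a_j\|\le C$.

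The left side of (7) is $|z_d|\le\rho(z)^3$ times the absolute value of the first-order Taylor remainder of $a_j$. There are three cases.

- If $\rho(z)\le2/T$, it is at most $(2/T)^3\,CT^3\|z-x\|^2$.
- If $\rho(z)>2/T$ and $\rho(x)>1/T$, it is zero.
- If $\rho(z)>2/T$ and $\rho(x)\le1/T$, it is at most $C\rho(z)^3$, while $\|z-x\|\ge\rho(z)/2$.

This proves (7). □

### A.3 Configurations in Which Every Point Is Needed

We construct finite sets that nearly determine the gradient, but lose its last coordinate when any one point is removed. Write $x=(t,y_1,\dots,y_m)\in\mathbb{R}^{m+1}$. For a smooth function $\phi(s,x)$ on $(0,1)\times\mathbb{R}^{m+1}$, write $\phi=O_r(s^q)$ if all its partial derivatives in $(s,x)$ of order $0,\dots,r$ are bounded by $Cs^q$.

**Lemma 4** For all integers $m,q\ge1$, there are polynomial maps $P_i:\mathbb{R}\to\mathbb{R}^{m+1}$ and functions $\phi_i=O_r(s^q)$, for $1\le i\le3\cdot2^{m-1}$, such that for $0<s\le1/2$:

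1. $\|P_i(s)\|\le s^q/2$, and $\phi_i(s,x)=0$ when $|t|\ge s^q$.
2. $\phi_i(s,x)=y_m$ at every point $x=P_l(s)$ with $l\ne i$.
3. If $g$ has an $L$-Lipschitz gradient and vanishes at all the $P_l(s)$, then $\|\nabla g(0)\|\le CLs^q$.

*Proof.* We use induction on $m$, for all $q$ at once. Each differentiation of $\chi(t/s^q)$ or of a power of $s$ worsens its bound by at most a factor $Cs^{-q}$. Put $b=(r+2)q$.

*Base case.* For $m=1$, take the points $(\pm s^b,0)$ and $(0,s^{2b-q})$. The corresponding functions are

$$\chi(t/s^q)\,(s^{2b-q}\pm s^{b-q}t)\qquad\text{and}\qquad0 .$$

They are $O_r(s^{b-q-rq})=O_r(s^q)$, and properties 1 and 2 follow by substitution. Taylor's inequality at the first two points gives $|g(0)|\le Ls^{2b}/2$ and $|\partial_tg(0)|\le Ls^b/2$. At the third point it then gives $|\partial_{y_1}g(0)|\le L(s^q+s^{2b-q})/2$. This proves property 3.

*Inductive step.* Let $m\ge2$ and write $x=(x',y_m)$. Put $\alpha=s^{(r+1)q}$ and $D=s^b=\alpha s^q$. Let $P_l',\phi_l'$ be given by the lemma for $m-1$ and the exponent $b+1$. Thus $\|P_l'\|\le D/4$, and $\phi_l'$ vanishes for $|t|\ge D/2$. We take two copies of this configuration, the second translated and tilted:

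$$P_{0,l}=(P_l',\ 0),\qquad P_{1,l}=\big(P_l'+De_1,\ \alpha\,y_{m-1}(P_l')\big).$$

The corresponding functions are

$$\phi_{0,l}=\alpha\big(\chi(t/s^q)\chi(y_{m-1})\,y_{m-1}-\phi_l'(s,x')\big),\qquad\phi_{1,l}=\alpha\,\phi_l'(s,x'-De_1).$$

Both are $O_r(s^q)$ and vanish for $|t|\ge s^q$. Since $\alpha\le1/8$, every point has norm at most $2D\le s^q/2$. This proves property 1 and shows that both cutoffs equal $1$ at every point.

On the first copy, $y_m=0$ and $|t|\le D/4$. On the second, $y_m=\alpha y_{m-1}$ and $|t-D|\le D/4$. Hence $\phi_{1,l}$ vanishes on the first copy and equals $\alpha y_{m-1}$ on the second, except possibly at $P_{1,l}$. Likewise, $\phi_{0,l}$ equals $\alpha y_{m-1}$ on the second copy and vanishes on the first, except possibly at $P_{0,l}$. This is property 2.

For property 3, apply the induction hypothesis to $g(x',0)$ and $g(x'+De_1,\alpha y_{m-1})$, whose gradients are $2L$-Lipschitz. The first application bounds the first $m$ coordinates of $\nabla g(0)$ by $CLD$. The second gives

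$$|(\partial_{y_{m-1}}g+\alpha\,\partial_{y_m}g)(De_1)|\le CLD .$$

Moving from $De_1$ to $0$ changes this expression by at most $2LD$. Therefore $|\partial_{y_m}g(0)|\le CLD/\alpha=CLs^q$. □

The next lemma shows why unbiasedness requires two evaluations for each point of the configuration.

**Lemma 5** Let $\mathbb{D}\subset[-\frac12,\frac12]^d$, and suppose that $\mathbb{D}\setminus\{0\}\subset\{x_1>0\}$ is partitioned into sets $\mathbb{D}_1,\dots,\mathbb{D}_K$. Suppose there are $C^r$ functions $\Phi_i$ that equal $x_d$ on $\mathbb{D}\setminus\mathbb{D}_i$ and whose derivatives of order $0,\dots,r$ are bounded by $C\min\{1,(x_1)_+^{r+1}\}$. Then every estimator satisfying Assumption 2 has $k\ge2K$.

*Proof.* Put $\zeta_j(x)=\zeta(4^jx_1)$ and $g_j=\zeta_j\kappa x_d$. Conditions (M1) and (M2) hold. Let $\Psi_j$ consist of $\kappa x_d$ and of $\Phi_i$ and $\zeta_j\Phi_i$ for $i\le K$. Let $\Psi$ be the union of these families, with $\kappa x_d$ and the $\Phi_i$ shared by all $j$. By the product rule,

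$$\|\zeta_j\Phi_i\|_r\le C\,4^{jr}4^{-j(r+1)}=C4^{-j},$$

so $\sum_{\psi\in\Psi}\|\psi\|_r<\infty$.

If $|Q|<2K$, then some $\mathbb{D}_i$ contains at most one point of $Q$. If it contains none, $g_j=\zeta_j\Phi_i$ on $Q$. If it contains one point $z$, then

$$g_j=\zeta_j\Phi_i+\zeta_j(z)\,(\kappa x_d-\Phi_i)\quad\text{on }Q .$$

Indeed, the last term vanishes on $Q\setminus\{z\}$, and at $z$ both sides equal $\zeta_j(z)z_d$. All coefficients lie in $[-1,1]$. Thus (M3) holds for $k=2K-1$, and Lemma 3 applies. □

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3(i).* For a finite set $S\subset\mathbb{D}$, the Hahn–Banach theorem gives

$$\min_{\lambda\text{ a stencil on }S}\|\partial_i-\lambda\|_*=\sup\{\partial_ig(0):\ \|g\|_{1,1}\le1,\ g|_S=0\}. \tag{8}$$

Take increasing finite sets whose union is dense in $\mathbb{D}$. The right side of (8) tends to zero along this sequence. Otherwise, the Arzelà–Ascoli theorem, applied to near-maximizers and their gradients, would give $g\in C^{1,1}$ with $g|_{\mathbb{D}}=0$ and $\partial_ig(0)\neq0$. So there are stencils $\mu_n$ with $\|\partial_i-\mu_n\|_*\le2^{-n}$. With $\mu_0=0$, the series $\sum_{n\ge1}(\mu_n-\mu_{n-1})$ converges absolutely to $\partial_i$.

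It remains to split each term into small stencils. Let $\lambda$ be a stencil on a finite set $S$. For $Q\subset S$, give $\mathbb{R}^Q$ the norm $\|v\|_Q=\inf\{\|g\|_{1,1}:g|_Q=v\}$, whose dual norm is $\|\cdot\|_*$. Let $Q$ range over the subsets of $S$ with at most $3\cdot2^{d-1}$ points. By Theorem 2,

$$|\lambda(v)|\le\gamma_d\|\lambda\|_*\max_Q\|v|_Q\|_Q\qquad(v\in\mathbb{R}^S).$$

Regard $\lambda$ as a functional on the subspace $\{(v|_Q)_Q\}$ of $\prod_Q\mathbb{R}^Q$, equipped with the maximum of these norms. A norm-preserving extension to the product gives stencils $\lambda_Q$ on $Q$ with

$$\lambda=\sum_Q\lambda_Q,\qquad\sum_Q\|\lambda_Q\|_*\le\gamma_d\|\lambda\|_* .$$

Apply this to every $\mu_n-\mu_{n-1}$ and use Lemma 1. □

*Proof of Theorem 3(ii).* Apply Lemma 4 with $m=d-1$ and $q=r+1$, so that there are $K=3\cdot2^{d-2}$ points. Put $s_n=4^{-n}$ and

$$\mathbb{D}=\{0\}\cup\{s_ne_1+P_i(s_n):\ n\ge1,\ i\le K\},\qquad\Phi_i(x)=\sum_{n\ge1}\phi_i(s_n,x-s_ne_1).$$

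The set $\mathbb{D}$ is countable and compact. If $g\in C^{1,1}$ vanishes at the $K$ points of level $n$, property 3 at $s_ne_1$ gives $\|\nabla g(0)\|\le Cs_n\|g\|_{1,1}$. Thus $\mathbb{D}$ determines the gradient. With (8), this estimate also proves the claim about this set in Remark 2.

The $n$th term of $\Phi_i$ vanishes outside the slab $|x_1-s_n|<s_n^q$. These slabs are disjoint, and the $n$th contains the points of level $n$. The series converges in $\|\cdot\|_r$ and has the derivative bounds required by Lemma 5. Partition $\mathbb{D}\setminus\{0\}$ by the index $i$. Property 2 gives $\Phi_i=x_d$ on $\mathbb{D}\setminus\mathbb{D}_i$, and Lemma 5 yields $k\ge2K=3\cdot2^{d-1}$. □

*Proof of Theorem 4.* Apply Lemma 4 with $m=d-2$ and $q=r+1$, so that $K=3\cdot2^{d-3}$. This time use $s$ as the first coordinate of $\mathbb{R}^d$, and set

$$\mathbb{D}=\bigcup_{i\le K}\{(s,P_i(s)):\ 0\le s\le1/4\}.$$

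Let $g\in C^{1,1}$ vanish on $\mathbb{D}$. The arcs are tangent to $e_1$ at the origin, so $\partial_1g(0)=0$. Applying property 3 to $g(s,\cdot)$ and letting $s\to0$ shows that the other partial derivatives vanish too. Hence $\mathbb{D}$ determines the gradient.

Define $\Phi_i(s,x)=\chi(2s)\phi_i(s,x)$ for $0<s<1/2$, and $\Phi_i=0$ otherwise. Its derivatives up to order $r$ are $O(s^{r+1})$, so it is $C^r$ across $s=0$ and has the bounds required by Lemma 5. By property 2, it equals the last coordinate on every arc except possibly the $i$th. Lemma 5 gives $k\ge2K=3\cdot2^{d-2}$. □

## REFERENCES

Bochnak, J., M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Berlin: Springer.

Brudnyi, Y., and P. Shvartsman. 2001. "Whitney's Extension Problem for Multivariate $C^{1,\omega}$-Functions". *Transactions of the American Mathematical Society* 353(6):2487–2512.

Chen, G. 2020. "Unbiased Gradient Simulation for Zeroth-Order Optimization". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE.

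Duchi, J. C., M. I. Jordan, M. J. Wainwright, and A. Wibisono. 2015. "Optimal Rates for Zero-Order Convex Optimization: The Power of Two Function Evaluations". *IEEE Transactions on Information Theory* 61(5):2788–2806.

Fefferman, C. 2005. "A Sharp Form of Whitney's Extension Theorem". *Annals of Mathematics* 161(1):509–577.

Klartag, B., and N. Zobin. 2007. "$C^1$ Extensions of Functions and Stabilization of Glaeser Refinements". *Revista Matemática Iberoamericana* 23(2):635–669.

Lam, H., H. Li, and X. Zhang. 2020. "Minimax Efficient Finite-Difference Stochastic Gradient Estimators Using Black-Box Function Evaluations". arXiv:2007.04443.

Lam, H., and J. Zhang. 2021. "Distributionally Constrained Black-Box Stochastic Gradient Estimation and Optimization". arXiv:2105.09177.

Liu, R. C., and L. D. Brown. 1993. "Nonexistence of Informative Unbiased Estimators in Singular Problems". *The Annals of Statistics* 21(1):1–13.

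Ma, S., and H. Huang. 2025. "On the Optimal Construction of Unbiased Gradient Estimators for Zeroth-Order Optimization". In *Advances in Neural Information Processing Systems*. arXiv:2510.19953.

McLeish, D. 2011. "A General Method for Debiasing a Monte Carlo Estimator". *Monte Carlo Methods and Applications* 17(4):301–315.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation with Square Root Convergence for SDE Models". *Operations Research* 63(5):1026–1043.

Shvartsman, P. 1987. "Traces of Functions of Zygmund Class". *Siberian Mathematical Journal* 28:853–863.

Shvartsman, P. 2006. "The Whitney Extension Problem and Lipschitz Selections of Set-Valued Mappings in Jet-Spaces". arXiv:math/0601711.

Wolfowitz, J. 1947. "The Efficiency of Sequential Estimates and Wald's Equation for Sequential Processes". *The Annals of Mathematical Statistics* 18(2):215–230.

Xia, Y., and X.-T. Yuan. 2026. "On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization". arXiv:2610.19652.
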